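# Age-Optimal Packet Management for Short-Packet Communications Without Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a source that receives status updates as a Poisson process of rate $\lambda$ and can store one of them. Each transmission lasts a fixed time $M$ and fails independently with probability $\varepsilon\in(0,1)$. There is neither feedback nor combining. Wang, Gu, Chen, Li and Vucetic computed the average age of information (AoI) of three packet management schemes in this model. We minimize it over all causal schemes. For all parameter values, an optimal scheme repeats the stored update and tracks the expected AoI. It accepts a new update exactly when the current transmission has run no longer than a state-dependent threshold. The thresholds and the minimum AoI are determined by an equation for a function of one variable, which we prove has a solution. We also analyze in closed form a scheme that beats all three earlier ones for all parameter values. For fixed $\lambda$ and $M$ with $\lambda M\ge\sqrt2$, its distance from the optimum is $O(e^{-3/(2\varepsilon)})$ as $\varepsilon\to0$. Its worst-case ratio to the optimum is $1.298\ldots$, against $1.872\ldots$ for the best of the three earlier schemes. Both constants are sharp.

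## I. Introduction

A monitor that tracks a physical process needs recent measurements. The age of information (AoI) quantifies this need as the time since the newest delivered update was generated [1]. Updates are usually short, so their transmissions fail with a probability that depends on the blocklength [2]. If the source has a small buffer and gets no acknowledgments, every arrival poses a choice. The source can finish sending an update that may already have been delivered, or it can abandon that work for a fresher update.

Retransmission rules were analyzed in [3], [4]. For short packets without feedback, Wang et al. [5] derived the average AoI of the non-preemption (NP), preemption (PR) and retransmission (RT) schemes, and found that none is always best. Age penalties of fixed packet management schemes were studied in [6]. Rules that preempt according to the elapsed service time were evaluated for general service distributions in [7]–[9].

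Two works on optimal preemption are closest to ours. Wang, Feng and Yang [10] proved a threshold structure for an error-free slotted link. Li, İnce and Uysal [11] derived optimality equations in continuous time, for service times with a density and instantaneous acknowledgments. Their verification theorem assumes a solution of these equations, and they obtain constant thresholds for exponential service. In both works the source knows the AoI at the destination. Erasures without feedback have been treated for energy harvesting sources [12], where preemption does not arise. To our knowledge, the optimal scheme for the model of [5] has not been determined.

All our results concern that model, with a blocklength that stays fixed during operation. The contributions are as follows.

1. We obtain the average AoI of a family of guarded retransmission schemes in closed form. One member strictly improves on NP, PR and RT for all parameters (Theorem 1).
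2. We characterize the minimum average AoI over all causal schemes, and prove that a scheme with one threshold per transmission attains it (Theorem 2). The main difficulty is a unimodality property that does not follow from concavity of the value function.
3. For $\lambda M\ge\sqrt2$ and small $\varepsilon$, we give the minimum in closed form up to an explicit, exponentially small error (Theorem 3). We also find the exact worst-case losses of the guarded scheme and of the best scheme of [5] (Theorem 4).

The guarded schemes apply the preemption rule of [8], [9] to blind repetition. The reduction to optimal stopping from the start of a service follows [11], and Lemma 2 is a version of the classical monotone case of optimal stopping [13].

## II. System Model

### A. System Description

Updates arrive as a Poisson process of rate $\lambda$. Each is encoded into $m$ symbols of duration $T_u$, so one transmission, called a *round*, lasts $M=mT_u$. Completed rounds fail independently of each other and of the arrivals, with probability $\varepsilon\in(0,1)$. For example, $\varepsilon$ may be given by the normal approximation of [2]. An interrupted round delivers nothing, rounds are decoded separately, and there is no feedback.

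We choose the time unit so that $\lambda=1$. To restore general $\lambda$, replace $M$ by $\lambda M$ and divide all ages by $\lambda$. Throughout, $W$ is a unit exponential variable, and
$$D=\frac{M}{1-\varepsilon},\quad q=e^{-M},\quad \eta=e^M-1-M,\quad L=\frac{\eta}{1-\varepsilon},\quad b(\tau)=1+\frac{\tau^2}{2(1+\tau)} .$$
Note that $\varepsilon D=D-M$.

### B. Packet Management Schemes

The buffer holds one update, including the one being sent. A *causal scheme* either discards an arrival or *accepts* it. Acceptance overwrites the buffer and interrupts any round in progress. The scheme may also start or abort rounds at any time. Its decisions may depend on the arrivals so far and on independent randomness.

Let $\Delta(t)$ be the AoI. The average AoI of a scheme is $\liminf_{T\to\infty}T^{-1}\int_0^T\mathbb E\Delta(t)\,dt$, and $\Delta^*$ is its infimum over causal schemes. For the schemes that we construct, the limit exists. At time $0$ the buffer holds a fresh update and $\Delta(0)=D$. The initial age is immaterial, because a scheme with finite average AoI eventually delivers an update almost surely.

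NP sends each accepted update once and discards arrivals while busy. PR accepts every arrival and sends it once. RT accepts every arrival and repeats it. In our notation, the formulas of [5] are
$$\Delta_{NP}=D+b(M)+\frac{\varepsilon}{1-\varepsilon},\qquad \Delta_{RT}=D+1+L,\qquad \Delta_{PR}=\Delta_{RT}+\frac{\varepsilon}{1-\varepsilon}.\tag{1}$$

Call a scheme *persistent* if it sends the stored update in consecutive rounds, from its acceptance until the next acceptance. The *guarded retransmission scheme* GR$_K$, for $K=0,1,\dots$, is the persistent scheme that accepts an arrival exactly when the stored update has completed at least $K$ rounds. Thus GR$_0$ is RT.

### C. The Evolution of AoI

**Lemma 1.** *Every causal scheme is matched or improved by a persistent one.*

*Proof.* Without feedback, the acceptance times are independent of the errors. Keep these times and transmit persistently. Give the $j$-th completed round of the $i$-th accepted update the same outcome in both schemes. Every round completed by the original scheme is then completed no later by the persistent one. ∎

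From now on we optimize over persistent schemes. For $s\ge0$ write $s=kM+u$ with $k$ an integer and $0\le u<M$. Put $u(s)=u$ and $h(s)=\varepsilon^k$, and say that $s$ lies in round $k$.

The *state* is $(y,s)$. Here $s$ is the time since the last acceptance, and $y$ is the expected AoI at that acceptance, given the history of the source. The stored update is still undelivered with probability $h(s)$, so the current conditional expected AoI is
$$a_y(s)=s+yh(s).$$
An acceptance moves the state to $(a_y(s),0)$, so the source can track the state without feedback. Since $D(1-\varepsilon^k)\le kM$, the inequality $y\ge D$ implies $a_y(s)\ge D$. Hence $y\ge D$ at all times.

## III. Performance Analysis of Average AoI

### A. Reduction to a Stopping Problem

An *acceptance set* is a Borel set $A\subset[0,\infty)$ that contains a half-line. Let $X_A(s)$ be the first Poisson point in $A\cap(s,\infty)$, and let $X_A=X_A(0)$.

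**Lemma 2.** *Let $c$ be a Borel function with $|c(s)|\le C(1+s^2)$. Suppose that $c(s)\le\mathbb Ec(s+W)$ for $s\ge s_0$. Then $R(s)=\inf_A\mathbb Ec(X_A(s))$ is locally absolutely continuous, and*
$$R'=(R-c)^+\ \text{a.e.},\qquad R(s)=\mathbb Ec(s+W)\ \text{ for }s\ge s_0.\tag{2}$$
*The infimum is attained by $A=\{c\le R\}$, which contains $[s_0,\infty)$.*

*Proof.* Define $\tilde R(s)=\mathbb Ec(s+W)$ for $s\ge s_0$. There it satisfies $\tilde R'=\tilde R-c=(\tilde R-c)^+$. Extend it to $[0,s_0]$ by the same differential equation, whose right side is Lipschitz in $\tilde R$. With $\Lambda(t)=|A\cap[s,t]|$,
$$(\tilde Re^{-\Lambda})'=e^{-\Lambda}\big[(\tilde R-c)^+-1_A\tilde R\big]\ge-1_A\,c\,e^{-\Lambda},$$
with equality for $A=\{c\le\tilde R\}$. Integrating over $[s,\infty)$ gives $\tilde R(s)\le\mathbb Ec(X_A(s))$, with equality for that set. ∎

Let $\mathcal V$ be the set of concave, nondecreasing, $L$-Lipschitz functions $v$ on $[D,\infty)$ with $v(D)=0$. For $\beta\ge0$ and $v\in\mathcal V$, define
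$$c_y(s)=\frac{s^2}{2}-\beta s+yh(s)u(s)+v(a_y(s)).\tag{3}$$
The term $yhu$ is the price of abandoning a round after time $u$. Bounding the possible decrease of the last two terms gives
$$\mathbb Ec_y(s+W)-c_y(s)\ge s+1-\beta-(M+L)\,yh(s).\tag{4}$$
So Lemma 2 applies with $s_0=\beta+(M+L)y$, and we put
$$R_y(s)=\min_A\mathbb Ec_y(X_A(s)).\tag{5}$$

For a persistent scheme, let $\alpha(t)$ be the predictable indicator that an arrival at time $t$ would be accepted.

**Lemma 3.** *Let $H_y(s)$ be either $R_y(s)$, or $\mathbb Ec_y(\max\{s,\tau\}+W)$ for a fixed $\tau\ge0$. Assume that $H_y(0)=v(y)$ for all $y\ge D$. With $(y,s)$ the state at time $t$, put*
$$e(t)=H_y'(s)-\alpha(t)\big[H_y(s)-c_y(s)\big],\qquad I(T)=\int_0^T\mathbb E\Delta(t)\,dt .$$

*(i) If $e\le0$, then $I(T)\le(D+\beta)T+O(1)$.*

*(ii) If $\mathbb E\int_0^Te\,dt\ge-\delta T-O(1)$ for a constant $\delta$, then $I(T)\ge(D+\beta-\delta)T-O(1)$.*

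*Proof.* Write $a=a_y(s)$ and define
$$\Psi(y,s)=H_y(s)-\frac{s^2}2+\beta s+Ds+yh(s)\big(D-u(s)\big).$$
It is continuous at the ends of rounds, because $D-M=\varepsilon D$. Between acceptances its derivative is $H_y'-a+D+\beta$. At an acceptance it jumps to $v(a)+Da$, and by (3) the size of this jump is $c_y(s)-H_y(s)$. The state is bounded on bounded time intervals. The compensation formula for the Poisson process therefore gives
$$I(T)=(D+\beta)T+\mathbb E\int_0^Te\,dt+\Psi_0-\mathbb E\Psi_T,\tag{6}$$
where $\Psi_t$ is the value of $\Psi$ at time $t$.

For $t\ge0$,
$$-\frac{\beta^2}2\le c_y(s+t)-\frac{s^2}2+\beta s\le st+\frac{t^2}2+Ma+L(a+t).$$
Also $R_y(s)\le\mathbb Ec_y(s+W)$. For both choices of $H$, it follows that $-\beta^2/2\le\Psi\le C(1+a)$ for a constant $C>0$.

The lower bound on $\Psi$ proves (i). In case (ii), the upper bound and (6) give
$$I(T)+CI'(T)\ge(D+\beta-\delta)T-O(1)$$
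for almost every $T$. Multiplying by $e^{T/C}$ and integrating proves (ii). ∎

### B. Guarded Retransmission Scheme

**Theorem 1.** *The average AoI of GR$_K$ is*
$$\Delta_K=D+b(KM)+\ell_K,\qquad \ell_K=\frac{\varepsilon^Kq\eta}{q(1-\varepsilon)+(1-q)(1-\varepsilon^K)}.\tag{7}$$
*For all $M>0$ and $\varepsilon\in(0,1)$, we have $\Delta_1<\min\{\Delta_{NP},\Delta_{PR},\Delta_{RT}\}$.*

*Proof.* The time between acceptances is distributed as $X=KM+W$. Summing over rounds gives
$$\mathbb Eh(X)=\frac{\varepsilon^K(1-q)}{1-\varepsilon q},\qquad \mathbb E[h(X)u(X)]=\frac{\varepsilon^Kq\eta}{1-\varepsilon q},\qquad\frac{\mathbb EX^2}{2\mathbb EX}=b(KM).$$
Hence
$$\mathbb E\big[h(X)(u(X)+\ell_K)\big]=\ell_K.\tag{8}$$

Take $\beta=b(KM)+\ell_K$ and $v(y)=\ell_K(y-D)$. This function lies in $\mathcal V$ because $\ell_K\le L$. Let $H_y(s)=\mathbb Ec_y(\max\{s,KM\}+W)$. Then (8) gives $H_y(0)=v(y)$. Moreover $H_y'=1\{s\ge KM\}(H_y-c_y)$, so $e=0$ under GR$_K$. Lemma 3 proves (7).

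Since $\ell_1=\varepsilon qL$, the formulas (1) give
$$\Delta_{NP}-\Delta_1=\frac{\varepsilon q(1+M)}{1-\varepsilon}>0,\qquad \Delta_{RT}-\Delta_1=(1-\varepsilon q)L-\frac{M^2}{2(1+M)}>\eta-\frac{M^2}2>0 .$$
Finally, $\Delta_{PR}>\Delta_{RT}$. ∎

We shall also use the form
$$\ell_1=(D-M)\,p(M),\qquad p(x)=\frac{1-(1+x)e^{-x}}{x},\qquad p^*=\max_{x>0}p(x)=0.2984\ldots$$

### C. Optimal Scheme

**Theorem 2.** *Let $M>0$ and $\varepsilon\in(0,1)$.*

*(a) There are $\beta>0$ and $v\in\mathcal V$ such that*
$$v(y)=R_y(0)\qquad\text{for all }y\ge D.\tag{9}$$
*For every such pair, $\Delta^*=D+\beta$.*

*(b) Fix such a pair and put $r_k(y)=R_y(kM)$ and*
$$\theta_k(y)=\sup\{u\in[0,M):c_y(kM+u)\le r_{k+1}(y)\}.$$
*The persistent scheme that accepts in state $(y,kM+u)$ exactly when $u\le\theta_k(y)$ attains $\Delta^*$. The numbers $r_k(y)$ satisfy*
$$r_k(y)=r_{k+1}(y)-\int_0^Me^{-u}\big[r_{k+1}(y)-c_y(kM+u)\big]^+du,\tag{10}$$
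*and $r_k(y)=\mathbb Ec_y(kM+W)$ whenever $kM\ge\beta+(M+L)y$.*

*(c) The threshold $\theta_0$ is nonincreasing and vanishes for $y\ge\max\{D,\beta\}$. If $M\ge\sqrt2$, then $\beta\le D$, so the first transmission of an update is almost surely never preempted.*

*Proof of (a).* Denote the function $y\mapsto R_y(0)$ by $\mathcal T(\beta,v)$. For fixed $A$, the function $y\mapsto\mathbb Ec_y(X_A)$ is concave and nondecreasing. It is Lipschitz with constant $\mathbb Ef(X_A)$, where $f=h\,(u+L)$.

The function $\Omega=f-h\,(e^u-1)$ is bounded. It is continuous because $L-\eta=\varepsilon L$, and it satisfies $\Omega'=\Omega-f$. Therefore $\mathbb Ef(s+W)=\Omega(s)\le f(s)$. Lemma 2 with $c=-f$ and $s_0=0$ gives $\mathbb Ef(X_A)\le\Omega(0)=L$ for all $A$. Thus $\mathcal T(\beta,v)$ is concave, nondecreasing and $L$-Lipschitz.

Give $\mathcal V$ the topology of locally uniform convergence. It is convex, and compact by the Arzelà–Ascoli theorem. Let $\bar\beta=1+DM+L$. For $\beta\le\bar\beta$ and $y\le Y$, the minimum in (5) may be restricted to sets containing $[s_0,\infty)$, where $s_0=\bar\beta+(M+L)Y$. For such sets, $X_A$ is stochastically at most $s_0+W$. Hence, for $y\le Y$,
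$$|\mathcal T(\beta,v)(y)-\mathcal T(\tilde\beta,\tilde v)(y)|\le|\beta-\tilde\beta|(s_0+1)+\mathbb E\sup_{D\le a\le Y+s_0+W}|v(a)-\tilde v(a)| .$$
By dominated convergence, $\mathcal T$ is continuous on $[0,\bar\beta]\times\mathcal V$.

Since $\mathbb EX_A\ge1$, the value $\mathcal T(\beta,v)(D)$ is strictly decreasing in $\beta$. It is positive at $\beta=0$. Taking $A=[0,\infty)$ shows that it is at most $\bar\beta-\beta$. So it has a unique zero $\beta(v)\in(0,\bar\beta]$, which depends continuously on $v$.

The map $v\mapsto\mathcal T(\beta(v),v)$ is thus a continuous self-map of $\mathcal V$. By the Schauder–Tychonoff theorem, a continuous self-map of a nonempty compact convex subset of a locally convex space has a fixed point. This gives (9).

Now apply Lemma 3 with $H=R$ to any solution of (9). By (2),
$$e=(R_y-c_y)^+-\alpha(R_y-c_y)\ge0$$
under every persistent scheme. Equality holds for the scheme
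$$\text{accept exactly when }c_y(s)\le R_y(s).\tag{11}$$
With Lemma 1, this proves that $\Delta^*=D+\beta$ and that (11) is optimal. ∎

It remains to show that (11) is a threshold rule. Fix a solution of (9) and define
$$P(a)=v(a)+\tfrac12(a-\beta)^2,\qquad F(y)=r_1(y)+\tfrac12(y-\beta)^2 .$$
For $s$ in round $k$ and $z=\varepsilon^ky$, expanding the squares gives
$$c_y(s)=P(s+z)-kMz-\tfrac12(z-\beta)^2.\tag{12}$$
So within every round, $c_y$ is a translate of the single function $P$. This function is the sum of a concave and a convex function, and we must prove that it is unimodal. We begin with $F$.

**Lemma 4.** *There is $y^*\in[D,\max\{D,\beta\}]$ such that $F$ is decreasing on $[D,y^*]$ and strictly increasing on $[y^*,\infty)$. If $\beta>D$, then $M<2$.*

*Proof.* The function $r_1$ is nondecreasing, so $F$ is strictly increasing for $y\ge\max\{D,\beta\}$. It suffices to assume $\beta>D$ and prove that $F$ is strictly convex on $[D,\beta]$.

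*Step 1: the parameter range.* The elementary inequality $(2-M)e^M\le2+M$ gives
$$p(M)\le\frac M{2+M},\qquad(2-M)\eta\le M^2 .$$
From $\Delta^*\le\Delta_1$ and $D<\beta$ we get
$$\beta\le b(M)+(D-M)p(M)<1+\frac{M^2}{2+M}+\frac{(\beta-M)M}{2+M}=1+\frac{\beta M}{2+M}.$$
Hence $\beta<1+M/2$. As $M<D<\beta$, it follows that $M<2$. Using $\varepsilon=1-M/D<1-M/\beta$, we obtain
$$\varepsilon\beta<1-\frac M2,\qquad\varepsilon\beta\eta\le\frac{M^2}2,\qquad\varepsilon<\frac{2-M}{2+M}.\tag{13}$$
We also use $1-\varepsilon q\ge1-q\ge M/(1+M)$.

*Step 2: for $y\le\beta$, every arrival after round $0$ is accepted.* Let $s=kM+u$ with $k\ge1$, and put $z=\varepsilon^ky\le\varepsilon\beta$. If $s+W$ lies in the same round as $s$, the last two terms of (3) do not decrease.

Otherwise, which has probability $e^{u-M}$, their sum decreases by at most $zu+L\,(z-yh(s+W))$. On this event the conditional mean of $z-yh(s+W)$ is
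$$z\big(1-\varepsilon\,\mathbb Eh(W)\big)=\frac{z(1-\varepsilon)}{1-\varepsilon q}.$$
Therefore, by Step 1,
$$\begin{aligned}\mathbb Ec_y(s+W)-c_y(s)&\ge s+1-\beta-e^{u-M}z\Big(u+\frac\eta{1-\varepsilon q}\Big)\\&\ge\frac M2+u-e^{u-M}\Big[\Big(1-\frac M2\Big)u+\frac{M(1+M)}2\Big].\end{aligned}$$
The last expression is concave in $u$. It equals $\frac M2[1-(1+M)q]\ge0$ at $u=0$ and vanishes at $u=M$, so it is nonnegative on $[0,M]$. Lemma 2 with $s_0=M$ now gives $r_1(y)=\mathbb Ec_y(M+W)$ for $y\in[D,\beta]$.

*Step 3: convexity.* On $[D,\beta]$, the function $r_1$ is therefore an affine function plus
$$\sum_{k\ge1}q^{k-1}\int_0^Me^{-u}\,v(kM+u+\varepsilon^ky)\,du .$$
The right derivative $v'$ is nonincreasing with values in $[0,L]$. So for $D\le x<\tilde x$,
$$\int_0^Me^{-u}[v'(x+u)-v'(\tilde x+u)]\,du\le\int_0^\infty[v'(x+u)-v'(\tilde x+u)]\,du\le L(\tilde x-x).$$
Consequently, between $y$ and $\tilde y>y$, the derivative of $r_1$ falls by at most $(\tilde y-y)L\varepsilon^2/(1-\varepsilon^2q)$.

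By (13), $\varepsilon L=\varepsilon D\eta/M\le M/2$. Hence
$$\frac{L\varepsilon^2}{1-\varepsilon^2q}\le\frac M2\cdot\frac{\varepsilon(1+M)}M<1 .$$
The quadratic term of $F$ has second derivative $1$, so $F'$ is strictly increasing on $[D,\beta]$. ∎

**Lemma 5.** *We have $P\le F$. The function $P$ is nonincreasing on $[D,y^*]$ and equals $F$ on $[y^*,\infty)$.*

*Proof.* For $a\in[y,y+M]$ put $Q_y(a)=R_y(a-y)+\frac12(y-\beta)^2$. By (2), (9) and (12),
$$Q_y'=(Q_y-P)^+,\qquad Q_y(y)=P(y),\qquad Q_y(y+M)=F(y).$$
In particular, $P\le F$. Solutions of this differential equation are unique and cannot cross. So if $P\ge P(y)$ on a subinterval that starts at $y$, then $Q_y$ is constant on it.

Let $y\ge y^*$, and let $y_1$ minimize $P$ over $[y,\infty)$. Then $Q_{y_1}$ is constant, so $P(y)\ge P(y_1)=F(y_1)\ge F(y)$. Thus $P(y)=F(y)$.

Now suppose that $P(y)<P(\tilde y)$ for some $y<\tilde y\le y^*$. Let $y_1$ be the largest minimizer of $P$ on $[y,\tilde y]$, and let $y_2=\min\{\tilde y,y_1+M\}$. Then $P(y_2)>P(y_1)=Q_{y_1}(y_2)$. On the other hand,
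$$Q_{y_2}(y_1+M)\le F(y_2)\le F(y_1)=Q_{y_1}(y_1+M).$$
Since the two solutions cannot cross, $P(y_2)=Q_{y_2}(y_2)\le Q_{y_1}(y_2)$. This is a contradiction. ∎

*Proof of Theorem 2(b).* We first show that (11) accepts at the start of every round. Let $z=\varepsilon^ky$ and $a=kM+z$. For $t\ge0$, writing $h=h(t)$ and $u=u(t)$,
$$\begin{aligned}&[c_y(kM+t)-c_y(kM)]-[c_a(t)-v(a)]\\&\qquad=kM(t-hu)+v(kM+t+zh)-v(kMh+t+zh)\ge0 .\end{aligned}$$
Minimizing over acceptance sets and using (9) gives $R_y(kM)-c_y(kM)\ge R_a(0)-v(a)=0$.

By (12) and Lemmas 4 and 5, $c_y$ is first nonincreasing and then strictly increasing within round $k$. Either phase may be empty. Since $R_y$ is nondecreasing, $c_y\le R_y$ throughout the first phase.

If $c_y(s)>R_y(s)$ at some $s$ in the second phase, then (2) forces $R_y$ to be constant for the rest of the round. In that case $c_y>r_{k+1}(y)$ from $s$ to the end of the round. Conversely, $c_y(s)\le R_y(s)$ implies $c_y(s)\le r_{k+1}(y)$.

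Within round $k$, the set $\{c_y\le R_y\}$ therefore equals $\{c_y\le r_{k+1}(y)\}$, and it is an initial interval. So (11) is the stated threshold rule. Solving (2) on the round gives
$$r_k=\int_0^{\theta_k}e^{-u}c_y(kM+u)\,du+e^{-\theta_k}r_{k+1},$$
which is (10). The formula for large $k$ follows from (2) and (4). ∎

*Proof of Theorem 2(c).* By (12), $\theta_0(y)=\sup\{u\in[0,M):P(y+u)\le F(y)\}$. By Lemmas 4 and 5, this vanishes for $y\ge y^*$.

If $y<\tilde y\le y^*$ and $P(\tilde y+u)\le F(\tilde y)$, then unimodality gives
$$P(y+u)\le\max\{P(y),P(\tilde y+u)\}\le F(y).$$
So $\theta_0$ is nonincreasing.

If $M\ge\sqrt2$, then $b(M)\le M$. Hence $\beta\le b(M)+(D-M)p(M)\le D$. ∎

### D. Distance from the Optimum

We first bound $\beta$ from below. Let $X$ be the optimal acceptance time from $y=D$. Since $\mathbb Ec_D(X)=v(D)=0$, we have $\beta\ge\mathbb EX^2/(2\mathbb EX)$.

If $X\ge\tau$ almost surely, this ratio is at least $b(\tau)$. To see this, apply Lemma 2 to $c(s)=s^2/2-b(\tau)s$ with $s_0=\tau$, and note that $\mathbb Ec(\tau+W)=0$. We may always take $\tau=0$. When $\beta\le D$, Theorem 2(c) allows $\tau=M$. Hence
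$$\beta\ge1\quad\text{always},\qquad\beta\ge b(M)\quad\text{if }\beta\le D.\tag{14}$$

**Theorem 3.** *If $M\ge\sqrt2$, then $0\le\Delta_1-\Delta^*\le p^*\varepsilon D$. If in addition $(1+M+L)\varepsilon\le1/2$, then*
$$\Delta_1-\Delta^*\le4\varepsilon D\exp\Big(2D-\frac3{2\varepsilon}\Big).\tag{15}$$

*Proof.* By Theorem 2(c) and (14), $\Delta_1-\Delta^*\le\ell_1\le p^*\varepsilon D$.

For (15), let $\hat c$ and $\hat H$ be the functions $c$ and $H$ from the proof of Theorem 1 with $K=1$. We apply Lemma 3 with these functions to the *optimal* scheme.

Let $s=kM+u$ with $k\ge1$, and put $z=\varepsilon^ky$. Integrating to the end of the round and using (8) gives
$$\hat H_y(s)-\hat c_y(s)=s+1-b(M)+z\big[1-(1+M)e^{u-M}\big].$$
Here $s+1-b(M)\ge M/2+u$. The resulting lower bound is concave in $u$. It is nonnegative at $u=0$ and equals $M(3/2-z)$ at $u=M$. Hence $\hat H_y-\hat c_y\ge-M(z-3/2)^+$.

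The optimal scheme does not accept in round $0$, so $e=0$ there. In later rounds, $e=(1-\alpha)(\hat H_y-\hat c_y)$. Let $Y_n$ be the value of $y$ after the $n$-th acceptance, with $Y_0=D$. The integral of the negative part of $e$ from this acceptance to the next is at most
$$M^2\sum_{k\ge1}(\varepsilon^kY_n-3/2)^+\le MD\,(\varepsilon Y_n-3/2)^+ .$$
Acceptances are at least $M$ apart, so only indices $n\le T/M$ contribute up to time $T$. Lemma 3(ii) therefore gives
$$\Delta_1-\Delta^*\le D\sup_n\mathbb E(\varepsilon Y_n-3/2)^+.\tag{16}$$

By (4), Lemma 2 and $\beta\le D$, the optimal scheme accepts whenever $s\ge D+(M+L)\varepsilon y$. Also, $Y_{n+1}$ is at most $\varepsilon Y_n$ plus the time to the next acceptance. Given $Y_n$, the variable $Y_{n+1}$ is thus stochastically at most $D+Y_n/2+W$.

By induction, $Y_n$ is stochastically at most $2D+\sum_{j\ge0}2^{-j}W_j$, where the $W_j$ are independent unit exponentials. For every real $x$ we have $\mathbb E(W_0-x)^+\le e^{-x}$. Consequently,
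$$\mathbb E(Y_n-t)^+\le e^{2D-t}\prod_{j\ge1}(1-2^{-j})^{-1}\le4e^{2D-t}.$$
Taking $t=3/(2\varepsilon)$ in this bound and using (16) proves (15). ∎

**Theorem 4.** *Let $x_0=1.146\ldots$ be the positive root of $e^x=2+x$. With suprema over $M>0$ and $\varepsilon\in(0,1)$,*
$$\sup\frac{\min\{\Delta_{NP},\Delta_{PR},\Delta_{RT}\}}{\Delta^*}=1+\frac1{x_0}=1.872\ldots,\qquad\sup\frac{\Delta_1}{\Delta^*}=1+p^*=1.298\ldots$$

*Proof.* Put $\kappa=1+1/x_0=(e^{x_0}-1)/x_0$. If $M\le x_0$, then (1) and (14) give
$$\Delta_{RT}=1+D\,\frac{e^M-1}M\le\kappa(1+D)\le\kappa\Delta^* .$$
If $M\ge x_0$, note that $b(M)-1\le\min\{b(M),D\}\le\beta$ by (14). Hence
$$\Delta_{NP}=D\Big(1+\frac1M\Big)+b(M)-1\le\kappa D+\beta\le\kappa\Delta^* .$$

Next consider GR$_1$. If $\beta\le D$, then $\Delta_1-\Delta^*\le\ell_1\le p^*\Delta^*$ by (14). If $\beta>D$, then $M<2$ by Lemma 4, and $\beta\ge1$. In that case
$$\Delta_1-\Delta^*\le\frac{M^2}{2(1+M)}+\ell_1\le\frac M3+p^*(D-M)\le p^*(D+M)\le p^*\Delta^* .$$

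For sharpness, fix $M$ and let $\varepsilon\to1$. By (7),
$$\frac{\Delta_K}D\to1+\frac{p(M)}{q+K(1-q)} .$$
Since $D\le\Delta^*\le\Delta_K$ for every $K$, we get $\Delta^*/D\to1$. Meanwhile
$$\frac{\Delta_{NP}}D\to1+\frac1M,\qquad\frac{\Delta_{RT}}D\to\frac{e^M-1}M,\qquad\frac{\Delta_1}D\to1+p(M),$$
and $\Delta_{PR}>\Delta_{RT}$. Take $M=x_0$ for the first supremum, and a maximizer of $p$ for the second. ∎

### E. Optimal Packet Blocklength

Now let $M=mT_u$ and $\varepsilon=\varepsilon(m)\in(0,1)$, for any error model and any set of admissible integer blocklengths. Every scheme has average AoI greater than $mT_u$, so each minimization over $m$ is a finite search. Theorems 1 and 4 hold for each $m$, and therefore
$$\min_m\Delta_1<\min_m\min\{\Delta_{NP},\Delta_{PR},\Delta_{RT}\},\qquad\min_m\Delta_1\le(1+p^*)\min_m\Delta^* .$$
Thus GR$_1$ remains strictly better after each scheme of [5] is given its own best blocklength. The jointly optimal design minimizes $D+\beta$ over $m$ and then uses the thresholds of Theorem 2.

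## IV. Numerical Results

The table evaluates (1) and (7) with $\lambda=1$. The last column is $D+\max\{1,\min\{b(M),D\}\}$, rounded down, which is a lower bound by (14). In the last row we use (15) instead.

| $M$ | $\varepsilon$ | NP | PR | RT | GR$_1$ | Lower bound on $\Delta^*$ |
|---|---|---|---|---|---|---|
| 0.5 | 0.1 | 1.750 | 1.832 | 1.721 | 1.649 | 1.555 |
| 1 | 0.1 | 2.472 | 3.020 | 2.909 | 2.390 | 2.222 |
| 1.5 | 0.5 | 5.450 | 8.963 | 7.963 | 4.892 | 4.450 |
| 1 | 0.9 | 20.250 | 27.183 | 18.183 | 13.628 | 11.250 |
| 2 | 0.01 | 3.697 | 7.464 | 7.454 | 3.693 | 3.692 |

The gain over the earlier schemes is largest on unreliable links. There, guarding more rounds can help further: in the fourth row, $\Delta_2=13.031$. In the last row the gain over NP is small, and (15) shows that no causal scheme can improve on GR$_1$ by more than $10^{-64}$.

## V. Conclusions

For Poisson updates, a one-update buffer, a fixed blocklength and independent errors without feedback, we characterized the minimum average AoI over all causal packet management schemes. An optimal scheme repeats the stored update and accepts arrivals during an initial part of each round. In general its thresholds come from (9) and (10), and we do not have an elementary formula for them.

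Guarding the first round gives a closed-form scheme that always improves on NP, PR and RT. It is within a sharp factor $1.298\ldots$ of the optimum, and within an exponentially small amount for fixed $\lambda M\ge\sqrt2$ and small $\varepsilon$. Larger buffers and blocklengths that vary between rounds are not covered by this analysis.
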